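# Fixed-Penalty ADMM for Cumulative Prospect Theory Portfolios: Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Jiang, Shi, Xiao and Yan optimize portfolios under cumulative prospect theory (CPT) with an alternating direction method of multipliers (ADMM). Their convergence theorem assumes that the multipliers are bounded and have square-summable increments. We show that this assumption is undecidable, and that no computable iteration bound exists even when it holds. The setting is Tversky–Kahneman preferences with reference point zero, long-only portfolios, any fixed rational penalty, and exact arithmetic. Started at zero, the ADMM simulates a universal two-counter machine on return matrices of one fixed size with algebraic entries. If the machine halts, the method reaches the optimal portfolio. Otherwise its residual and its optimality gap stay bounded away from zero. For large penalties, the simulation extends to all smooth inverse-S-shaped weighting functions and smooth increasing concave gain utilities. In general the matrices depend on the penalty. When utility is linear in gains, one matrix serves all large penalties, with the machine's input placed in the initial multiplier.

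## 1 Introduction

Under cumulative prospect theory (Tversky and Kahneman 1992), an investor compares each outcome with a reference point $B$ and weights it according to its rank. The standard utility and probability weighting functions are

$$
U(z)=\begin{cases}-\mu(B-z)^\alpha,&z\le B,\\ (z-B)^\alpha,&z>B,\end{cases}
\qquad
\omega_\pm(p)=\frac{p^{\gamma_\pm}}{\big(p^{\gamma_\pm}+(1-p)^{\gamma_\pm}\big)^{1/\gamma_\pm}},
\tag{1}
$$

with $\mu=2.25$, $\alpha=0.88$, $\gamma_-=0.69$ and $\gamma_+=0.61$. With $N$ equally likely scenarios, the $i$th smallest outcome $y_{[i]}$ has weight $a_i$ if it is a loss and $b_i$ if it is a gain, where

$$
a_i=\omega_-(\tfrac iN)-\omega_-(\tfrac{i-1}N),\qquad
b_i=\omega_+(1-\tfrac{i-1}N)-\omega_+(1-\tfrac iN).
$$

Given the returns $R\in\mathbb R^{N\times d}$ of $d$ assets, the investor solves

$$
\max_{x\in\mathcal X}V(Rx),\qquad
V(y)=\sum_{i:\,y_{[i]}\le B}a_iU(y_{[i]})+\sum_{i:\,y_{[i]}>B}b_iU(y_{[i]}).
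\tag{2}
$$

Throughout, $\mathcal X=\{x\ge0:\sum_ix_i=1\}$.

Cui et al. (2022) apply the ADMM to (2) after substituting $y=Rx$. They prove that its accumulation points are stationary under an assumption on the multiplier sequence. This leaves two questions. Can one tell from the data whether the assumption holds? When it holds, can the number of iterations be bounded from the data? We show that in general no algorithm does either.

### 1.1 Related Work

Assumptions on the multipliers also appear in Xu et al. (2012) and Bai et al. (2021). Under the same assumption as Cui et al., Xiao et al. (2023) obtain an $O(\epsilon^{-2})$ iteration bound for a proximal ADMM for rank-based losses.

Other analyses replace the assumption by regularity of the problem. Wang et al. (2019) use a smooth block. Lin et al. (2026) prove square summability for large fixed penalties when the nonsmooth term is Lipschitz and weakly convex and a subtransversality condition holds. Xie et al. (2026) prove local convergence when that term is polyhedral and convex. These results do not cover (2), because $-V$ has concave kinks. The last two papers also give nonconvergent examples, including a two-cycle for every large penalty in Lin et al. These are the closest negative results that we know. An example of nonconvergence, however, excludes neither a test for convergence nor an iteration bound on the convergent instances.

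Undecidability is classical for piecewise affine dynamical systems (Koiran et al. 1994, Blondel et al. 2001). We take from that literature the idea of storing a counter as a negative power of two. Prescribing a trajectory and then fitting a problem to it is also the approach of Goujaud et al. (2023) to cycles. Among particular algorithms, the simplex method (Disser and Skutella 2015) and online gradient descent (Chatziafratis et al. 2019) can carry out hard finite computations, and replicator dynamics is Turing complete (Andrade et al. 2023).

### 1.2 Main Contribution

We prove that the ADMM for (2), with a fixed penalty and exact subproblem solutions, can carry out an arbitrary computation (Theorems 1 and 2). The nonconvex function $V$ is dictated by the preferences, the feasible set is the simplex, and the iterates are bounded. The program is stored in the returns.

The construction uses both bends of the weighting function. Where $\omega_+$ is convex, the $y$-subproblem pools nearly tied scenarios, and the multiplier of a pooled pair stores a real number exactly. Where $\omega_+$ is concave, the subproblem separates nearly tied scenarios, and so detects the sign of an arbitrarily small number. The $x$-subproblem connects these memory cells and switches.

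Section 2 states the assumptions on the preferences. Section 3 recalls the algorithm and gives the main results. Section 4 contains the construction, and Section 5 concludes. Proofs are in Appendix A.

## 2 The Preferences and the Machine

**Assumption 1.**

1. $U$ is continuous and increasing, and $U(B)=0$. On $(B,\infty)$ it is $C^2$, with $U'>0$ and $U''\le0$.
2. $\omega_+$ and $\omega_-$ are increasing. On $(0,1)$ the function $\omega_+$ is $C^2$, and $\omega_+''$ takes both signs.

The preferences (1) qualify, since $\omega_+'$ tends to infinity at both ends of $(0,1)$. Exponential and piecewise linear utilities also qualify, together with any smooth inverse-S-shaped weighting.

A *two-counter machine* is a finite program that acts on integers $n_1,n_2\ge0$. Besides halting, it has two kinds of instruction:

- add one to $n_j$ and jump to a given instruction;
- if $n_j=0$, jump to one instruction; otherwise subtract one from $n_j$ and jump to another.

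Let $T(n)\le\infty$ be the number of such instructions executed from $(n_1,n_2)=(n,0)$. There is a machine for which the halting problem reduces to deciding whether $T(n)<\infty$ (Minsky 1967, Chapter 14). We fix one.

## 3 The ADMM Algorithm and Its Undecidability

With penalty $\sigma>0$, Algorithm 1 of Cui et al. is

$$
\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\|y^k-Rx+\lambda^k/\sigma\|^2,\\
y^{k+1}&=\operatorname*{argmin}_{y}\;-V(y)+\tfrac\sigma2\|y-Rx^{k+1}+\lambda^k/\sigma\|^2,\\
\lambda^{k+1}&=\lambda^k+\sigma(y^{k+1}-Rx^{k+1}).
\end{aligned}
\tag{3}
$$

Its stopping test is $\|y^k-Rx^k\|\le\epsilon_1$ and $\|y^k-y^{k-1}\|\le\epsilon_2$. Statements about convergence refer to the infinite sequence (3). Ties between minimizers may be broken lexicographically, but none occurs in our instances.

A portfolio is *stationary* if $0\in-R^T\partial V(Rx)+N_{\mathcal X}(x)$, where $\partial$ is the Clarke subdifferential and $N_{\mathcal X}$ is the normal cone. Theorem 1 of Cui et al. gives stationarity of accumulation points when $R$ has rank $d$, the subproblems are solved accurately enough, and the following holds.

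**Assumption 2.** $\sup_k\|\lambda^k\|<\infty$ and $\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty$.

**Theorem 1.** *Under Assumption 1, there are integers $N,d$, constants $c,\sigma_0>0$, and a compact set $\mathcal R$ of $N\times d$ matrices of rank $d$ with entries greater than $B$, for which the following holds. For all $\sigma\ge\sigma_0$ and integers $n\ge0$ there is $R=R_{\sigma,n}\in\mathcal R$, depending on $n$ only through its last column, such that the iteration (3) started at $y^0=\lambda^0=0$ has these properties.*

*(a) The iterates are bounded, every subproblem has a unique global minimizer, and (2) has a unique solution $x^*$.*

*(b) For every integer $k$ with $1\le k\le T(n)$,*

$$\|\lambda^k-\lambda^{k-1}\|\ge c\qquad\text{and}\qquad V(Rx^*)-V(Rx^k)\ge c.$$

*(c) If $T(n)<\infty$, then $x^k=x^*$ for all large $k$, the pair $(y^k,\lambda^k)$ converges geometrically, and Assumption 2 holds.*

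*(d) If $T(n)=\infty$, then Assumption 2 fails, and $\{x^k\}$ does not converge and has a nonstationary accumulation point.*

Both $y$-subproblem solvers of Cui et al., dynamic programming (DP) and pooling adjacent violators (PAV), are exact along these runs. The theorem therefore applies to either one. It also shows that Assumption 2 cannot be guaranteed by any penalty threshold that is bounded on compact sets of full-rank matrices.

The input can instead be placed in the starting point.

**Theorem 2.** *Under Assumption 1, the construction of Theorem 1 can be made so that the following also holds. Let $R_\sigma$ be $R_{\sigma,n}$ without its last column. There are rational vectors $m,\lambda_a,\lambda_b$ such that (a)–(d) hold for $R_\sigma$, for all $\sigma\ge\sigma_0$ and $n\ge0$, from the start*

$$y^0=m,\qquad \lambda^0=\lambda_a+2^{-n}\lambda_b.$$

*If $U$ is affine on $(B,\infty)$, then $R_\sigma$ does not depend on $\sigma$.*

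For the standard preferences, rescaling removes the restriction on the penalty.

**Corollary 1.** *Take the preferences (1) with $B=0$. There are $N,d$ such that the following holds for every rational $\sigma>0$. Let the input be an $N\times d$ matrix $R$ of rank $d$ with positive real algebraic entries, and start (3) at $y^0=\lambda^0=0$.*

1. *It is undecidable whether Assumption 2 holds, whether $\{x^k\}$ converges, and whether all its accumulation points are stationary.*
2. *For every sufficiently small rational $\epsilon_1>0$ and every rational $\epsilon_2>0$, deciding whether the stopping test is ever met is equivalent to the halting problem.*
3. *For these tolerances, no computable function of $R$ bounds the stopping time on the instances that satisfy Assumption 2.*

**Remark 1.** If $\Sigma$ denotes the sum in Assumption 2, then $\min_{1\le j\le k}\|y^j-Rx^j\|\le\sigma^{-1}\sqrt{\Sigma/k}$. This is an $O(\epsilon^{-2})$ bound for the residual. Part (b) gives $\Sigma\ge c^2T(n)$, so its constant has no computable upper bound.

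## 4 Simulating the Machine in the ADMM

We first rewrite the machine as a program of projections. We then implement that program with the two subproblems.

### 4.1 A Program with Six Memory Cells

Let $M$ be a Euclidean space with orthonormal basis $f_0,f_0',f_1,f_1',f_2,f_2'$. The counters are represented by

$$
v=\sum_{i=0}^2\rho_i(f_i+f_i'),\qquad \rho_0>0,\qquad \rho_j=2^{-n_j}\rho_0\quad(j=1,2).
\tag{4}
$$

The program has a finite set $S$ of states, with an initial state $s_0$ and a halting state $H$. Every state $s\ne H$ has a vector $g_s\in M$ and is of one of two types.

- A *write state* has $g_s$ in the basis $\mathcal G=\{f_i,\ f_i-f_i':i=0,1,2\}$. It projects $v$ onto $g_s^\perp$ and has one successor.
- A *read state* has $g_s=3f_0-4f_j$ with $j\in\{1,2\}$. Its successor is $s_+$ or $s_-$ according to the sign of $\langle v,g_s\rangle$. Reading may damage $v$ by adding an unknown multiple of $g_s$.

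Let Halve$(i)$ consist of two write states, with vectors $f_i$ and then $f_i-f_i'$. For every $a$, it maps $af_i+\rho_if_i'$ to $\frac12\rho_i(f_i+f_i')$. Thus it halves register $i$ and removes any damage to $f_i$.

To add one to $n_j$, run Halve$(j)$. To test $n_j$, use a read state. By (4), $\langle v,g_s\rangle=-\rho_0$ if $n_j=0$, and $\langle v,g_s\rangle\ge\rho_0$ otherwise. On both branches, run Halve$(0)$, Halve$(1)$ and Halve$(2)$. This restores (4) with the same counters. On the positive branch, continue with Halve$(0)$ and Halve$(3-j)$, which subtracts one from $n_j$.

Every occurrence of a routine uses new states. Hence no state is its own successor, and the states $s_\pm$ are entered only from their read state. One machine instruction divides $\rho_0$ by at most four.

### 4.2 The $y$-Subproblem

Fix a power of two $J\ge|S|$. Assign to the states pairwise orthogonal sign vectors $\varsigma_s\in\{\pm1\}^J$, taken from the rows of a Hadamard matrix. Choose $p_1,p_2\in(0,1)$ with $\omega_+''(p_1)<0<\omega_+''(p_2)$, and fix $m_0>\max(B,0)$.

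For large $N$, select disjoint pairs of indices $(i,i+1)$ of two kinds:

- $J$ *switch pairs*, with $|i-N(1-p_1)|\le2J$;
- six *memory pairs*, with $|i-N(1-p_2)|\le12$.

Let $m\in[m_0,m_0+1/N]^N$ be rational and nondecreasing, with $m_i=m_{i+1}$ exactly for the selected pairs.

Each pair gives a unit vector $(\mathbf 1_{i+1}-\mathbf 1_i)/\sqrt2$, where $\mathbf 1_i$ is the $i$th coordinate vector. Those of the switch pairs are denoted $e_1,\dots,e_J$ and span a space $E$. Those of the memory pairs serve as the basis $f_i,f_i'$ of $M$. Put $W=M^\perp$ and $F=(M\oplus E)^\perp$. A vector $u$ has *pattern* $\varsigma$ if $\varsigma_j\langle u,e_j\rangle>0$ for all $j$.

Let $\ell\in F$ be the vector $(b_iU'(m_i))_i$, averaged within each selected pair. If the $j$th switch pair is $(i,i+1)$, put $\kappa_j=(b_{i+1}-b_i)U'(m_i)/\sqrt2$. Define

$$
K=\sum_j\kappa_j^2,\qquad h_s=\sum_j\varsigma_{sj}\kappa_je_j,\qquad h_s^*=\frac KJ\sum_j\frac{\varsigma_{sj}}{\kappa_j}e_j.
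$$

Then $\|h_s\|^2=K$, and $\langle h_s,h_t^*\rangle$ equals $K$ if $s=t$ and $0$ otherwise.

**Lemma 1.** *For large $N$, all $\kappa_j$ are positive, $b_i>b_{i+1}$ on each memory pair, and $|\langle h_s,h_t\rangle|\le K/100$ for $s\ne t$. Moreover, there are $\psi,\psi'\in\operatorname{span}(\ell,m)\subset F$ with*

$$
\langle\ell,\psi\rangle=\langle\ell,\psi'\rangle=K,\qquad
\|\psi\|^2,\|\psi'\|^2\le K/100,\qquad
\langle m,\psi\rangle<0=\langle m,\psi'\rangle.
$$

Fix such an $N$. We use the scaled variables

$$
\eta=1/\sigma,\qquad z^k=\sigma(Rx^k-m),\qquad w^k=z^k-\lambda^{k-1},\qquad D=\sigma(R\mathcal X-m).
$$

Let $P_D$ denote Euclidean projection onto $D$. For $k\ge1$, the iteration (3) becomes

$$
\begin{aligned}
y^k&=\operatorname*{argmin}_y\,-V(y)+\tfrac\sigma2\|y-m-\eta w^k\|^2,\\
\lambda^k&=\sigma(y^k-m)-w^k,\qquad z^{k+1}=P_D(w^k+2\lambda^k).
\end{aligned}
\tag{5}
$$

**Lemma 2.** *There are $\delta_*,L>0$ and, for each sign vector $\varsigma$, a $C^1$ map $G_\varsigma(p,\eta)\in W$, defined for $p\in W$ with $\|p\|,|\eta|\le\delta_*$, with these properties.*

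1. *$G_\varsigma$ is $L$-Lipschitz and $G_\varsigma(0,0)=\ell+\sum_j\varsigma_j\kappa_je_j$. It is constant if $U$ is affine on $(B,\infty)$.*
2. *Let $w^k=u-v$, where $u\in W$ has pattern $\varsigma$ and $v\in M$. If $0<\eta\le\delta_*$, $\eta\|u\|\le\delta_*$ and $\|v\|\le\delta_*$, then the $y$-subproblem has a unique global minimizer, DP and PAV both return it, and*

$$\lambda^k=G_\varsigma(\eta u,\eta)+v.$$

The memory $v$ therefore passes through the subproblem unchanged, even when the utility is nonlinear. Write $\Lambda_s^\pm(u)=G_{\pm\varsigma_s}(\eta u,\eta)$. These maps are $L\eta$-Lipschitz, and at $\eta=0$ they equal $\ell\pm h_s$.

### 4.3 The $x$-Subproblem

We prescribe an ideal trajectory and then choose assets that produce it. Let $\theta\in[1.9,2]$ solve $\theta K+\theta^2\|\psi\|^2=2K$, and put $u^0=-\ell-\theta\psi$. For small parameters $\varepsilon$ and $\xi=(\xi_s)_{s\ne H}$, define

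$$
\begin{aligned}
u_{s_+}=u_{s_-}&=u^0-\tfrac\varepsilon2(h_{s_+}^*+h_{s_-}^*)+\xi_s\psi&&\text{for each read state }s,\\
u_t&=u^0-\varepsilon h_t^*+\sum_{s\to t}\xi_sh_s^*&&\text{for all remaining states }t,
\end{aligned}
\tag{6}
$$

where the sum runs over the predecessors of $t$. For every state put $w_s=-\Lambda_s^-(u_s)$. For $s\ne H$ with successor $t$, put

$$
z_s=u_t+\Lambda_s^+(w_s),\qquad \nu_s=w_s+2\Lambda_s^+(w_s)-z_s.
\tag{7}
$$

The two successors of a read state give the same $z_s$. All these vectors lie in $W$. At $\xi=0$ and $\varepsilon=\eta=0$ they are

$$
w_s=h_s-\ell,\qquad z_s=h_s-\theta\psi,\qquad \nu_s=\ell+2h_s+\theta\psi.
\tag{8}
$$

We want $z_s$ to be the projection of $z_s+\nu_s$ onto a cone. This requires $z_s\perp\nu_s$.

**Lemma 3.** *There is a $C^1$ function $\xi(\varepsilon,\eta)$ near the origin, with $\xi(0,0)=0$ and $\xi(\varepsilon,0)=o(\varepsilon)$, for which $\langle\nu_s,z_s\rangle=0$ for all $s\ne H$.*

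We use this $\xi$ from now on. Choose linearly independent vectors $\phi_g$ for $g\in\mathcal G$ and $\phi_s$ for the read states, all in $F\cap\{\ell,m\}^\perp$. There is room for them when $N$ is large. Define

$$
\begin{aligned}
p_g&=\text{the projection of }\ \sum_{s:\,g_s=g}h_s^*-\theta\psi+\phi_g\ \text{ onto }\{\nu_s:g_s=g\}^\perp,\\
\chi_s&=\text{the projection of }\ h_{s_-}^*-h_{s_+}^*+\phi_s\ \text{ onto }\{\nu_s,z_s\}^\perp.
\end{aligned}
$$

These vectors lie in $W$ and depend continuously on small $(\varepsilon,\eta)$. By (8), both projections leave their arguments unchanged at $\varepsilon=\eta=0$.

For $\beta\in(0,1)$ and an input $v_I\in M$, take the following *generators*.

| Purpose | Generators |
|---|---|
| each $g\in\mathcal G$ | $p_g+g,\quad p_g-g$ |
| each write state $s$ | $z_s-\beta p_{g_s}$ |
| each read state $s$ | $z_s+\beta(g_s+\chi_s),\quad z_s-\beta(g_s+\chi_s)$ |
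| halting | $q_H=h_H-\psi/2$ |
| input | $q_I=-h_{s_0}-3\psi'-v_I+\zeta m$ |

Here $\zeta=O(\eta)$ is the root nearest zero of

$$
\zeta\|m\|^2+\eta\big(\|h_{s_0}+3\psi'+v_I\|^2+\zeta^2\|m\|^2\big)=0.
\tag{9}
$$

Equation (9) says that $\langle m+\eta q_I,q_I\rangle=0$.

Let $\mathcal K$ be the cone spanned by the generators. For a write state let $Q_s=\{z_s-\beta p_{g_s},\ p_{g_s}\pm g_s\}$. For a read state let $Q_s$ consist of its two generators. Let $P_s$ be the orthogonal projection onto $\operatorname{span}Q_s$.

**Lemma 4.** *There are $\beta,\delta_0,\varepsilon_0>0$ such that the following holds whenever $0\le\varepsilon,\eta,\|v_I\|\le\varepsilon_0$.*

1. *The generators together with $m$ are linearly independent.*
2. *$P_{\mathcal K}(a)=0$ if $a$ is within $\delta_0$ of $\ell-h_{s_0}$, of $2\ell-3h_{s_0}-3\psi'$, or of $\ell-2h_s-\theta\psi$ for some $s\in S$.*
3. *If $s\ne H$ and $\|\Delta\|\le\delta_0$, then $P_{\mathcal K}(z_s+\nu_s+\Delta)=z_s+P_s\Delta\in\operatorname{cone}Q_s$.*
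4. *If $a$ is within $\delta_0$ of $\ell+h_H$ or $\ell+3h_H$, then its component orthogonal to $q_H$ has negative inner product with every generator other than $q_H$.*
5. *If $\eta>0$, then $P_{\mathcal K}(-\sigma m)=q_I$.*

We can now define the returns. Let $v_n$ be the vector (4) with counters $(n,0)$ and $\rho_0=\rho$, and take $v_I=v_n$. For small $\tau,\tau'>0$, the columns of $R_{\sigma,n}$ are

$$
m,\qquad m+\tau q_H,\qquad m+\tau'r\quad\text{for each generator }r\ne q_H,
\tag{10}
$$

with the column of $q_I$ last.

The set $D\subset\mathcal K$ has vertices $0$, $\sigma\tau q_H$ and $\sigma\tau'r$. By Lemma 4(1) and compactness, any fixed bounded part of $\mathcal K$ lies in $D$ once $\sigma$ is large. Parts 2, 3 and 5 of Lemma 4 then hold for $P_D$.

### 4.4 The Simulation

The remaining constants are fixed in the order

$$\varepsilon,\qquad(\delta_1,c_1),\qquad\tau,\qquad\tau',\qquad\rho,\qquad1/\sigma_0,$$

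each small enough in terms of the earlier ones. We always take $\eta\le1/\sigma_0$. Constants in $O(\cdot)$ do not depend on $n$, $k$, $\rho$ or $\eta$.

**Definition 1.** Iteration $k$ *encodes* $(s,v)\in S\times M$ *with error* $\delta$ if $z^k=0$ and $w^k=w_s+\Delta-v$ for some $\Delta\in W$ with $\|\Delta\|\le\delta$.

**Lemma 5.** *There are $\delta_1,c_1>0$ with the following property. Suppose iteration $k$ encodes $(s,v)$ with error $\delta$, where $s\ne H$ and $\|v\|+4\delta\le\delta_1$. If $s$ is a read state, suppose also that $\delta<c_1|\langle v,g_s\rangle|$.*

*Then Lemma 2 applies at iterations $k$ and $k+1$. Iteration $k+2$ encodes $(t,v^+)$ with error $L\eta(\|v\|+4\delta)$, where $t$ is the successor prescribed in Section 4.1. For a write state, $v^+$ is the projection of $v$ onto $g_s^\perp$. For a read state, $v^+\in v+\mathbb Rg_s$ and $\|v^+\|\le\|v\|+4\delta$.*

The new error has no additive constant term. This allows the simulation to continue forever while the registers tend to zero.

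Let $x^*$ invest everything in the asset $m+\tau q_H$, and let $x_H$ be the weight of that asset in a portfolio $x$.

**Lemma 6.** *Every $x\in\mathcal X$ satisfies*

$$V(Rx^*)-V(Rx)\ge(1-x_H)K\tau/8.$$

*Suppose an iteration encodes $(H,v)$ with $\|v\|\le3\rho$ and error at most $\rho$. Then Lemma 2 applies from that iteration on, $x^k=x^*$ for all large $k$, and $\|\lambda^{k+1}-\lambda^k\|$ eventually decays geometrically.*

## 5 Conclusion

For the standard CPT preferences, the multiplier assumption of Cui et al. cannot be dropped or replaced by an equivalent decidable condition. Their convergence theorem also cannot be supplemented by a computable iteration bound. The obstruction lies in the algorithm, since the optimal portfolio in our instances is a single known asset.

The results concern exact arithmetic and a fixed penalty, as their theorem does. They do not cover the increasing penalties used in their experiments. The instances are specially built, and we have not estimated $N$ or $d$. Checkable sufficient conditions and guarantees for typical data remain possible.

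## Appendix A. Proofs

### A.1 Proof of Lemma 1

For the selected pairs, $b_{i+1}-b_i=-\omega_+''(p)/N^2$ for some $p$ within $1/N$ of $1-i/N$. This gives the stated signs. It also shows that all the numbers $N^2\kappa_j$ have the same positive limit. Hence $K=O(N^{-4})$, and orthogonality of the sign vectors gives $\langle h_s,h_t\rangle/K\to0$ for $s\ne t$.

Choose $p,p'\in(0,1)$ with $\omega_+'(p)\ne\omega_+'(p')$. Put $i=\lfloor N(1-p)\rfloor$ and $i'=\lfloor N(1-p')\rfloor$. Then $N\ell_i\to\omega_+'(p)U'(m_0)$, and similarly for $i'$. The bounded vector $m_{i'}\mathbf 1_i-m_i\mathbf 1_{i'}$ is orthogonal to $m$, and its inner product with $\ell$ has exact order $1/N$. So the component $\ell^\perp$ of $\ell$ orthogonal to $m$ has norm at least a constant times $1/N$.

Take $\psi'=K\ell^\perp/\|\ell^\perp\|^2$. Then $\|\psi'\|^2/K=K/\|\ell^\perp\|^2\to0$. Since $\ell$ and $m$ are independent, a small displacement of $\psi'$ within their span, orthogonal to $\ell$, gives $\psi$. ∎

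### A.2 Proof of Lemma 2

Obtain $b^\varsigma$ from $b$ by averaging on each memory pair and exchanging the weights of switch pair $j$ when $\varsigma_j=-1$. Put $V_\varsigma(y)=\sum_ib_i^\varsigma U(y_i)$. Near $m$, its gradient is $C^1$ and maps $W$ into $W$, and

$$\nabla V_\varsigma(m)=\ell+\sum_j\varsigma_j\kappa_je_j.$$

The implicit function theorem on $W$ defines $G_\varsigma(p,\eta)$ by

$$G=\nabla V_\varsigma(m+p+\eta G).\tag{11}$$

This proves part 1.

For part 2, put

$$\bar w=m+\eta(u-v),\qquad G=G_\varsigma(\eta u,\eta),\qquad \hat y=m+\eta(u+G).$$

For small $\delta_*$, both $\bar w$ and $\hat y$ have all entries above $B$ and preserve every strict inequality between entries of $m$. Both have pattern $\varsigma$, and $\hat y$ is tied on the memory pairs. Thus every permutation that sorts $\bar w$ also sorts $\hat y$.

The function $V$ is symmetric and nondecreasing in each coordinate. Raising a coordinate $y_i<\bar w_i$ to $\bar w_i$ therefore strictly lowers the objective in (5). So does exchanging $y_i>y_j$ when $\bar w_i<\bar w_j$. Hence every point either lies in one of the sets

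$$C_\pi=\{y:B<y_{\pi(1)}\le\dots\le y_{\pi(N)}\},\qquad\pi\text{ sorting }\bar w,$$

or is strictly worse than a point in one of them. It suffices to show that $\hat y$ is the unique minimizer on each such $C_\pi$.

On $C_\pi$ the objective is the strictly convex function

$$\Phi_\pi(y)=-\sum_ib_iU(y_{\pi(i)})+\tfrac\sigma2\|y-\bar w\|^2.$$

By (11), $\sigma(\hat y-\bar w)=\nabla V_\varsigma(\hat y)+v$. So $\nabla\Phi_\pi(\hat y)$ vanishes outside the memory pairs. On a memory pair $(i,i+1)$, its entries at $\pi(i)$ and $\pi(i+1)$ are $-\Gamma_i$ and $\Gamma_i$, where

$$\Gamma_i=\tfrac12(b_i-b_{i+1})U'(\hat y_i)+v_{\pi(i+1)}.$$

This number is positive for small $\delta_*$. Consequently, for $y\in C_\pi$,

$$\langle\nabla\Phi_\pi(\hat y),y-\hat y\rangle=\sum_{\text{memory pairs}}\Gamma_i\,(y_{\pi(i+1)}-y_{\pi(i)})\ge0.$$

Thus $\hat y$ is the unique global minimizer, and (5) gives $\lambda^k=G+v$.

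DP returns a global minimizer (Cui et al. 2022, Theorem 2). For PAV, every summand of the sorted problem is strictly decreasing to the left of $\min_i\bar w_i>B$ and strictly convex to its right. So all block minimizers are those of the convex problem on $[\min_i\bar w_i,\infty)$. PAV is exact for separable convex objectives under a chain constraint (Best et al. 2000). ∎

### A.3 Proof of Lemma 3

The function $\Psi_s=\langle\nu_s,z_s\rangle$ is $C^1$ in $(\xi,\varepsilon,\eta)$ near zero. It vanishes at zero by (8) and the choice of $\theta$.

Set $\eta=0$, let $t$ be a successor of $s$, and put $\Delta=u_t-u^0$. Then $z_s$ and $\nu_s$ differ from their values in (8) by $\Delta$ and $-\Delta$. Hence

$$\Psi_s=\langle\ell+h_s+2\theta\psi,\Delta\rangle-\|\Delta\|^2.$$

No state is its own successor. By (6), the linear term is therefore $K\xi_s$ for a write state and $(K+2\theta\|\psi\|^2)\xi_s$ for a read state. At zero, the Jacobian in $\xi$ is diagonal and invertible, and the derivative in $\varepsilon$ vanishes. The implicit function theorem gives the claim. ∎

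### A.4 Proof of Lemma 4

We verify linear independence and finitely many strict inequalities at the base point $\varepsilon=\eta=0$, $v_I=0$. By continuity, they persist with uniform margins in a compact neighborhood.

*Part 1.* The generators and $m$ have the same span as the equally many vectors

$$g,\ p_g\ \ (g\in\mathcal G),\qquad z_s\ \ (s\ne H),\qquad g_s+\chi_s\ \ (s\text{ a read state}),\qquad q_H,\ q_I,\ m.$$

Consider a vanishing linear combination of these. The components in $F\cap\{\ell,m\}^\perp$ force the coefficients of $p_g$ and $g_s+\chi_s$ to vanish. The components in $M$ then remove the vectors $g$.

The $h_s$ are independent, so the components in $E$ leave only a combination of $m$ and $z_{s_0}+q_I=-\theta\psi-3\psi'$. Both of these have positive inner product with $m$. Their inner products with $\ell$ have opposite signs, because $m>0$ and $0\ne\ell\ge0$. They are therefore independent.

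*Inequalities.* Call $a=\ell+\alpha_1h_s+\alpha_2\bar\psi$ a *test vector for $s$* if $|\alpha_1|,|\alpha_2|\le2$ and $\bar\psi\in\{\psi,\psi'\}$. By Lemma 1,

$$\langle a,\psi\rangle,\ \langle a,\psi'\rangle\ge0.98K,\qquad\langle a,h_s\rangle=\alpha_1K,\qquad|\langle a,h_t\rangle|\le0.02K\quad(t\ne s).$$

At the base point it follows that

$$
\begin{aligned}
\langle a,z_t\rangle&\le\langle a,h_t\rangle-1.8K,&
\langle a,q_H\rangle&\le\langle a,h_H\rangle-0.49K,\\
\langle a,p_g\pm g\rangle&\le\alpha_1K\,\mathbb 1_{\{s\ne H,\ g_s=g\}}-1.8K,&
\langle a,q_I\rangle&\le-0.94K.
\end{aligned}
$$

The remaining generators are within $O(\beta)$ of some $z_t$. For small $\beta$ we obtain three conclusions, each with a uniform margin.

- If $\alpha_1\le0$, then $\langle a,r\rangle<0$ for every generator $r$.
- If $s\ne H$, then $\langle a,r\rangle<0$ for every generator $r\notin Q_s$.
- If $s=H$, then $\langle a,r\rangle<0$ for every generator $r\ne q_H$.

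Recall that $P_{\mathcal K}(a)=z$ if $z\in\mathcal K$, $\langle a-z,z\rangle=0$, and $\langle a-z,r\rangle\le0$ for all generators $r$.

*Part 2.* Each listed vector is a positive multiple of a test vector with $\alpha_1<0$.

*Part 3.* The vector $z_s$ is a combination of $Q_s$ with all coefficients at least $\beta/2$. By part 1, $z_s+P_s\Delta\in\operatorname{cone}Q_s$ for small $\Delta$. The residual $\nu_s+(I-P_s)\Delta$ is orthogonal to $Q_s$, by Lemma 3 and the definitions of $p_g$ and $\chi_s$. It is close to the test vector $\ell+2h_s+\theta\psi$, so it has negative inner product with every other generator.

*Part 4.* We have $K\le\|q_H\|^2\le1.0025K$. Therefore

$$
\frac{\langle\ell+h_H,q_H\rangle}{\|q_H\|^2}\in[0.49,0.5],\qquad
\frac{\langle\ell+3h_H,q_H\rangle}{\|q_H\|^2}\in[2.49,2.5].
\tag{12}
$$

Subtracting these multiples of $q_H$ leaves test vectors for $H$.

*Part 5.* At the base point, $\langle m,r\rangle$ is a positive multiple of $-\langle m,\psi\rangle>0$ for every generator $r\ne q_I$. So the residual $-\sigma(m+\eta q_I)$ has negative inner product with these generators. By (9), it is orthogonal to $q_I$. ∎

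### A.5 Proof of Lemma 5

Choose $\varepsilon>0$ so small that the following hold at $\eta=0$.

1. Every $u_t$ is within $\delta_0/2$ of $u^0$.
2. If $t$ is not a successor of a read state, then $u_t$ has pattern $-\varsigma_t$. This is possible because $\xi(\varepsilon,0)=o(\varepsilon)$.
3. If $s$ is a read state and $\varsigma_{s_+j}\ne\varsigma_{s_-j}$, then $\langle\chi_s,e_j\rangle$ has sign $-\varsigma_{s_+j}$.
4. Every $z_s$ has pattern $\varsigma_s$, and $\langle\ell+h_s,z_s\rangle<-K/2$. This follows from (8) and is used in Appendix A.7.

These signs persist with margins independent of small $\eta$. Likewise, $w_s=h_s-\ell+O(\eta)$ has pattern $\varsigma_s$ with a fixed margin. Take $\delta_1\le\min(\delta_*,\delta_0/4)$ smaller than all these margins, and assume $L\eta\le1$.

*First iteration.* Write $w^k=w_s+\Delta-v$. Lemma 2 gives

$$\lambda^k=\Lambda_s^+(w_s)+\Delta_1+v,\qquad\Delta_1\in W,\quad\|\Delta_1\|\le\delta.$$

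By (7), $w^k+2\lambda^k=z_s+\nu_s+(\Delta+2\Delta_1+v)$. Lemma 4(3) yields

$$
z^{k+1}=z_s+P_s(\Delta+2\Delta_1+v),\qquad w^{k+1}=u_t-(v-P_sv)+\Delta_2,
\tag{13}
$$

where $\Delta_2=P_s(\Delta+2\Delta_1)-\Delta_1$ has norm at most $4\delta$.

Write $w^{k+1}=u_t+\tilde\Delta-v^+$ with $\tilde\Delta\in W$ and $v^+\in M$. Then

$$\|\tilde\Delta\|^2+\|v^+\|^2\le(\|v\|+4\delta)^2\le\delta_1^2.$$

Suppose $s$ is a write state. The span of $Q_s$ is the orthogonal sum of $\mathbb Rg_s$ and a subspace of $W$. Thus $\Delta_2\in W$, and $v^+$ is exactly the projection of $v$ onto $g_s^\perp$. By item 2, $w^{k+1}$ has pattern $-\varsigma_t$.

Suppose $s$ is a read state. The span of $Q_s$ has the orthogonal basis $z_s$, $g_s+\chi_s$. Its vectors have their $M$-components in $\mathbb Rg_s$, so $v^+\in v+\mathbb Rg_s$. Moreover,

$$P_sv=\frac{\langle v,g_s\rangle}{\|g_s+\chi_s\|^2}\,(g_s+\chi_s).$$

Consider first a switch $j$ at which $\varsigma_{s_+}$ and $\varsigma_{s_-}$ agree. By (6), $\langle u_t,e_j\rangle=-\varepsilon K\varsigma_{tj}/(J\kappa_j)$. For small $\delta_1$, the vector $w^{k+1}$ has the same sign there.

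At a switch where they differ, $\langle u_t,e_j\rangle$ is exactly zero. Hence

$$\langle w^{k+1},e_j\rangle=\langle v,g_s\rangle\frac{\langle\chi_s,e_j\rangle}{\|g_s+\chi_s\|^2}+\langle\Delta_2,e_j\rangle.$$

Choose $4c_1$ below a positive lower bound on the absolute values of these fractions. The first term then determines the sign. By item 3, $w^{k+1}$ has pattern $-\varsigma_{s_+}$ if $\langle v,g_s\rangle>0$, and $-\varsigma_{s_-}$ if $\langle v,g_s\rangle<0$.

*Second iteration.* For both types of state, Lemma 2 gives

$$\lambda^{k+1}=\Lambda_t^-(u_t+\tilde\Delta)+v^+,$$

with the prescribed successor $t$. So $w^{k+1}+2\lambda^{k+1}$ is within $\delta_0/2+\delta_1+O(\eta)\le\delta_0$ of $\ell-2h_t-\theta\psi$. By Lemma 4(2), $z^{k+2}=0$. Finally,

$$w^{k+2}=-\lambda^{k+1}=w_t+\Delta^+-v^+,\qquad\Delta^+\in W,\quad\|\Delta^+\|\le L\eta\|\tilde\Delta\|.\qquad∎$$

### A.6 Proof of Lemma 6

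For small $\tau$, we have $V=V_{\varsigma_H}$ on the segment $m+tq_H$, $0\le t\le\tau$. The derivative along it at $t=0$ is $\langle\ell+h_H,q_H\rangle=K/2$. We may assume that it is at least $K/4$ throughout.

Let $L_V$ be a Lipschitz constant of $V$ near $m$. Choose $\tau'$ so that every generator $r$ satisfies

$$\tau'\|r\|\le\tau\|q_H\|,\qquad L_V\tau'\|r\|\le K\tau/8.$$

Comparing $Rx$ with $m+x_H\tau q_H$ gives

$$V(Rx)\le V(m+x_H\tau q_H)+(1-x_H)K\tau/8\le V(Rx^*)-(1-x_H)K\tau/8.$$

Next, let $t\ge0$, and let $\nu\perp q_H$ have negative inner product with every other generator. We claim that

$$P_D(tq_H+\nu)=\min(t,\sigma\tau)\,q_H.\tag{14}$$

Every $z\in D$ satisfies $\langle\nu,z\rangle\le0$. It also satisfies $\langle q_H,z-\sigma\tau q_H\rangle\le0$, because $\sigma\tau q_H$ is a longest vertex of $D$. These two inequalities give the optimality condition for (14).

Put $\delta_2=\frac13\min(\delta_0,\ \min_i\kappa_i,\ \sqrt K/10)$, and suppose iteration $k$ encodes $(H,v)$ as in the statement. For small $\rho$ and $\eta$, Lemma 2 shows that $\lambda^k$ is within $\delta_2$ of $\ell+h_H$. Also, $w^k+2\lambda^k$ is within $3\delta_2$ of $\ell+3h_H$. By (12), (14) and Lemma 4(4), we get $z^{k+1}=t_{k+1}q_H$ with $t_{k+1}\ge2$, provided $\sigma\tau\ge2$.

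Assume inductively that $z^j=t_jq_H$ with $2\le t_j\le\sigma\tau$, and that $\lambda^{j-1}$ is within $\delta_2$ of $\ell+h_H$ and has $M$-component $v$. Then for every switch $i$,

$$\varsigma_{Hi}\langle w^j,e_i\rangle\ge(t_j-1)\kappa_i-\delta_2>0.$$

Also $\eta\|w^j\|\le\tau\|q_H\|+O(\eta)$. For small $\tau$, $\rho$ and $\eta$, Lemma 2 applies. It shows that $\lambda^j$ has $M$-component $v$ and that

$$\|\lambda^j-\ell-h_H\|\le L\tau\|q_H\|+3\rho+O(\eta)\le\delta_2.$$

The next point to be projected is $z^j+2\lambda^j-\lambda^{j-1}$. It lies within $3\delta_2$ of $t_jq_H+\ell+h_H$. By (12), (14) and Lemma 4(4),

$$z^{j+1}=t_{j+1}q_H,\qquad\min(t_j+\tfrac13,\ \sigma\tau)\le t_{j+1}\le\sigma\tau.$$

Thus $t_j=\sigma\tau$, that is $x^j=x^*$, for all large $j$. From then on, Lemma 2 gives

$$\|\lambda^{j+1}-\lambda^j\|\le L\eta\|\lambda^j-\lambda^{j-1}\|,$$

and we may assume $L\eta\le\frac12$. ∎

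### A.7 Proof of Theorem 1

Let $\mathcal R$ be the set of matrices (10) with $0\le\eta\le1/\sigma_0$ and $\|v_I\|\le3\rho$. It is compact, and its members have full column rank by Lemma 4(1). Their entries exceed $B$ for small $\tau$. Only the last column of $R_{\sigma,n}$ depends on $n$.

Put $c_2=\min(c_1/2,\ 1/4)$. Require $5\rho\le\delta_1$ and $20L\eta\le c_2$.

*Start.* Since $y^0=\lambda^0=0$, Lemma 4(5) gives $w^1=z^1=q_I$. This vector has pattern $-\varsigma_{s_0}$. By Lemma 2,

$$\lambda^1=\ell-h_{s_0}+v_n+O(\eta),$$

where the last term lies in $W$. Hence $w^1+2\lambda^1=2\ell-3h_{s_0}-3\psi'+v_n+O(\eta)$, and Lemma 4(2) gives $z^2=0$. So iteration 2 encodes $(s_0,v_n)$ with error $O(\eta)$. This is at most $c_2\rho$ for large $\sigma_0$.

*Induction.* We claim that each machine instruction begins at an iteration that encodes its first state and a vector (4) with the correct counters, with $\rho_0\le\rho$ and error $c_2\rho_0$.

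Assume this for one instruction. At its start, $\|v\|\le3\rho_0$. A read state can occur only first. There $|\langle v,g_s\rangle|\ge\rho_0$, so Lemma 5 applies and gives $\|v^+\|\le4\rho_0$. Write states do not increase $\|v\|$. Therefore Lemma 5 applies at each state of the instruction, and each resulting error is at most

$$5L\eta\rho_0\le c_2\rho_0/4.$$

By Section 4.1, the memory at the end has exactly the form (4), with the updated counters and with register $0$ between $\rho_0/4$ and $\rho_0$. This proves the claim.

*Parts (a) and (c).* Until $H$ is reached, Lemma 2 applies at every iteration and the iterates stay in a bounded set. The $x$-subproblem has a unique solution because $R$ has full column rank. Lemma 6 shows that $x^*$ is the unique solution of (2), and it covers all iterations after $H$ is reached. The identity $y^k=Rx^k+\eta(\lambda^k-\lambda^{k-1})$ gives the convergence of $y^k$.

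*Part (b).* At least $T(n)$ iterations pass before $H$ is encoded. During them, $z^k$ is $0$, or $q_I$, or lies in some $\operatorname{cone}Q_s$. Thus $x^k_H=0$, and the gap is at least $K\tau/8$.

For small $\rho$ and $\eta$, the multipliers $\lambda^k$ with $k\ge1$ in this period lie alternately within $\sqrt K/10$ of vectors $\ell-h_t$ and $\ell+h_s$. Since $\|h_s+h_t\|\ge1.4\sqrt K$, consecutive multipliers differ by at least $\sqrt K$. The same bound holds for $\lambda^1-\lambda^0$, because $\|\ell\|\ge K/\|\psi\|\ge10\sqrt K$. Take $c=\min(\sqrt K,\ K\tau/8)$.

*Part (d).* Assumption 2 fails by (b). Some state $s\ne H$ recurs infinitely often. By (13), $\{z^k\}$ has an accumulation point $z=z_s+O(\rho)$. It also has the accumulation point $0$, so $\{x^k\}$ does not converge.

Let $\bar x$ be the accumulation point with $R\bar x=m+\eta z$. Since $m$ is a column of $R$, stationarity of $\bar x$ would require some $\lambda\in\partial V(m+\eta z)$ with $\langle\lambda,z\rangle\ge0$.

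The vector $z$ has pattern $\varsigma_s$, so only the memory pairs can change order near $m+\eta z$. Every element $\lambda$ of that subdifferential is therefore $\ell+h_s+O(\eta)$ plus a bounded vector in $M$. Since $z_s\perp M$, item 4 of Appendix A.5 gives

$$\langle\lambda,z\rangle\le-K/2+O(\rho)+O(\eta)<0.$$

So $\bar x$ is not stationary. ∎

### A.8 Proof of Theorem 2

Deleting $q_I$ preserves parts 1–4 of Lemma 4, and hence Lemmas 5 and 6. Take $\rho\in\sqrt2\,\mathbb Q$, so that $v_n$ is rational and affine in $2^{-n}$. Choose a rational $\bar\lambda\in W$ within $c_2\rho/2$ of $\ell-h_{s_0}$.

Start from $y^0=m$ and $\lambda^0=\bar\lambda+v_n$. By Lemma 4(2), $z^1=P_D(\lambda^0)=0$, so $w^1=-\lambda^0$. Thus iteration 1 encodes $(s_0,v_n)$ with error $c_2\rho/2+O(\eta)\le c_2\rho$. The rest of Appendix A.7 applies, with the alternation of multipliers now starting at $\lambda^0$.

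If $U$ is affine on $(B,\infty)$, the maps $\Lambda_s^\pm$ are constants independent of $\eta$. Then $\xi$ and all generators other than $q_I$ are independent of $\eta$, and so is $R_\sigma$. ∎

### A.9 Proof of Corollary 1

First fix a rational $\sigma\ge\sigma_0$. The parameters in (1) are rational, so $b_i$ and $U'(m_i)$ are algebraic. All free choices in the construction can be made algebraic.

The maps $G_\varsigma$ and $\xi$ are locally unique solutions of semialgebraic systems with algebraic coefficients. By quantifier elimination (Tarski 1951), they take algebraic values at algebraic points. The dependence on $n$ is explicit in (4), (9) and (10), and it involves only finitely many fixed algebraic constants. Hence $n\mapsto R_{\sigma,n}$ is computable.

Now let $\bar\sigma>0$ be any rational penalty. Since $B=0$, we have $V(ty)=t^\alpha V(y)$ for $t>0$. Replacing $(R,\sigma)$ by $(tR,t^{\alpha-2}\sigma)$ therefore replaces the iterates by $(x^k,ty^k,t^{\alpha-1}\lambda^k)$. The algebraic number $t=(\bar\sigma/\sigma)^{1/(\alpha-2)}$ transfers the construction to the penalty $\bar\sigma$.

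By (c) and (d), each property in part 1 holds exactly when $T(n)<\infty$. This proves part 1.

Let $\epsilon_1<tc/\sigma$. By (b), the stopping test fails for all $k\le T(n)$. By (c), it is eventually met when $T(n)<\infty$. So the halting problem reduces to the stopping problem. Conversely, quantifier elimination computes each iterate exactly from algebraic data. A Turing machine can therefore run (3) and halt when the test is met. This proves part 2.

A computable bound as in part 3 would give a computable upper bound on $T(n)$ whenever $T(n)<\infty$. Running the counter machine for that many instructions would then decide whether it halts, which is impossible. ∎
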